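# An $O(n^{3-\epsilon})$ Time Algorithm for All Disjoint Maximum Subarrays with Polynomially Bounded Integer Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjoint maximum subarrays of an $(n,n)$ array are obtained by repeatedly taking a subarray of maximum sum that avoids those already taken. The best known time for the first $k$ of them is $O(n^3+kn^2\log n)$, or that of $k$ distance matrix multiplications (DMM), and $k$ can be as large as $n^2$. We show that for polynomially bounded integer entries all of them can be found deterministically in $O(n^{3-\epsilon})$ time, for a constant $\epsilon>0$. For real entries we find the first $k$ in $O(k^{3/2}M(n/\sqrt k))$ time, where $M$ is a regularly growing time bound for DMM. This is $O(n^3)$ for every $k$, and truly subcubic for $k\le n^{2-\Omega(1)}$.

## 1 Introduction

Let $a[1..n,1..n]$ be an array of numbers. A subarray is a non-empty rectangle of cells. We call $R_1,R_2,\dots$ a *greedy sequence* if each $R_t$ has maximum sum among the subarrays disjoint from $R_1,\dots,R_{t-1}$. Ties may be broken in any way. The $k$-disjoint maximum subarray problem, for $k\le n^2$, asks for the first $k$ members of a greedy sequence, or all of them if the array is exhausted earlier. There can be $\Theta(n^2)$ members even if we stop when the sums cease to be positive.

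Tamaki and Tokuyama [13] reduced the case $k=1$ to DMM. Takaoka [12] extended this approach to $k$ overlapping subarrays, for which an $O(n^3+k)$ bound was later given in [6]. The non-overlapping case is set aside in [12] as straightforward, and indeed we can run the algorithm for $k=1$ again after each removal. Bae and Takaoka [4] gave an $O(n^3+kn^2\log n)$ time algorithm, which takes $O(n^4\log n)$ time for the whole sequence. We know of no later improvement. In one dimension, by contrast, Ruzzo and Tompa [11] find all members of positive sum in linear time.

Alman and Vassilevska Williams [2] recently made DMM, and hence the first subarray, truly subcubic. We ask whether the whole sequence can be found in truly subcubic time. This allows less than $n$ time per subarray, although one removal can change the best subarray for $n$ or more pairs of rows.

Let $M(x)$ bound the time for DMM of order at most $x$. We call $M$ *regular* if $M(1)\ge1$, $M(2x)=O(M(x))$, and $M(x)/x^{2+\gamma}$ is non-decreasing for some constant $0<\gamma\le1/2$.

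**THEOREM 1** *If $M$ is a regular time bound for real DMM, the $k$-disjoint maximum subarray problem on real numbers can be solved in $O(k^{3/2}M(n/\sqrt k))$ time. Outside DMM, real numbers are only added, subtracted and compared.*

The naive DMM gives $O(n^3)$ for every $k$. The DMM of [12] gives $O(n^3\log\log n/\log n)$ for $k\le n^{2-\Omega(1)}$. Deterministic real DMM takes $O(n^{2.994})$ time by [5, Theorem 1.1], which gives $O(n^{2.994}k^{0.003})$. At $k=n^2$, however, the bound is cubic whatever $M$ is. Our main result covers this case.

**THEOREM 2** *There is a constant $\epsilon>0$ such that, for integer entries of absolute value $n^{O(1)}$, a complete greedy sequence can be computed deterministically in $O(n^{3-\epsilon})$ time on a RAM with $O(\log n)$-bit words.*

The difficulty is that two opposite corners of a large subarray may lie on two moving staircases of arbitrary shape, formed by the subarrays removed so far. We handle this with a lemma on chains of linear maps, Lemma 2. Its proof adds terms together and subtracts the unwanted ones, as in Pan's trilinear aggregation [10]. It chooses the terms by an error-correcting code, as in Alon, Moitra and Sudakov [3].

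The closest work to that lemma is on hypercliques [1], [7], [8], and on rectangular multi-way matrix products and weighted hypercliques [15]. With constant input vectors the lemma yields such a multi-way product, and we claim no priority for that case or for the technique. We give a full proof because we need input vectors that vary from point to point.

We use two known results in the proof of Theorem 2.

**Fact A** [2, Theorem 2]. For integers of absolute value $x^{O(1)}$, DMM and Exact Triangle of order $x$ take deterministic $O(x^{3-\alpha})$ time, where $\alpha=0.0005$. Exact Triangle asks whether three given matrices satisfy $X[i,j]+Y[j,l]+Z[i,l]=0$ for some $i,j,l$.

**Fact B** [9]. For every $\epsilon>0$ there is an integer $c$ such that an $(x,x)$ matrix and an $(x,x^c)$ matrix can be multiplied over the rationals in $O(x^{c+1+\epsilon})$ operations.

The algorithm of Fact B is a fixed bilinear algorithm applied recursively. After clearing denominators, it keeps polynomially bounded integers polynomially bounded.

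Section 2 reduces the problem to centered problems. Section 3 shows how to maintain their solutions, and Section 4 completes the proof of Theorem 1. Section 5 proves the lemma on chains, and Section 6 applies it to two staircases. Section 7 gives an off-line test for centered problems. Section 8 uses the test to prove Theorem 2, and Section 9 concludes. The notation $\tilde O$ hides powers of $\log n$.

## 2 Reduction to centered problems

We assume $n$ is a power of 2. Otherwise we pad the array with entries $-2\sum|a[i,j]|-1$, which are not touched until all original cells are taken. Let $s[i,j]$ be the sum of $a[1..i,1..j]$, with $s[i,0]=s[0,j]=0$. We use the max version of DMM, in which $-\infty$ can be simulated by a sufficiently negative number.

A *window* of shape $(h,w)$ is the product of a dyadic interval of $h$ rows and a dyadic interval of $w$ columns. The windows of one shape partition the array. The *center* $(r,c)$ of a window is the cell in its $\lceil h/2\rceil$-th row and $\lceil w/2\rceil$-th column. A subarray *belongs* to a window if it lies inside the window and contains the center. Every subarray belongs to the smallest window containing it.

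The sum of $a[r-i..r+i',\,c-j..c+j']$ is

$$A[i,j]+B[i',j]+C[i',j']+D[i,j'],\tag{1}$$

where

$$A[i,j]=s[r-i-1,c-j-1],\qquad D[i,j']=-s[r-i-1,c+j'],$$
$$B[i',j]=-s[r+i',c-j-1],\qquad C[i',j']=s[r+i',c+j'].$$

We call (1) the *value* of the quadruple $(i,i',j,j')$. We regard the four matrices as $(h,w)$ matrices indexed from 0, with $-\infty$ for corners outside the window.

Suppose a subarray $R$ that meets the window is removed. Let $z$ be the cell of $R$ nearest to the center in both coordinates. A subarray belonging to the window meets $R$ if and only if it contains $z$. If $z=(r-i_0,c-j_0)$ with $i_0,j_0\ge0$, the removal is therefore expressed by

$$A[i,j]\leftarrow-\infty\quad\text{for all } i\ge i_0,\ j\ge j_0.$$

In the other three quadrants we do the same to $B$, $C$ or $D$. We call this operation a *cut*, and call it *proper* if $i_0>0$.

Consider the removal of any $k$ disjoint subarrays, and all windows of one shape $(h,w)$. There are at most $n^2$ cuts, as each can be charged to its cell $z$. There are at most $2kn/w$ proper cuts, as the window of a proper cut meets the top or bottom row of $R$.

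## 3 How to maintain the maximum under cuts

**LEMMA 1** *Let $b\le h\le w$ be powers of 2 and let $M$ be regular. The maximum of (1) can be maintained on-line under $u$ cuts, $e$ of them proper, in total time*

$$O\big((h^2w/b^3+eh/b)M(b)+u\big).$$

*A maximizing quadruple can be reported in $O((w/b)M(b))$ time.*

*Proof.* Let $\ell_A(i)$ be the number of entries in row $i$ of $A$ not yet reached by a cut, and similarly for $B,C,D$. These numbers are non-increasing in $i$. We perform a cut by going through rows $i_0,i_0+1,\dots$ while $\ell_A(i)>j_0$. This takes $O(hw+u)$ time in total.

Divide the row indices into $g=h/b$ intervals of length $b$. We treat separately each pair of intervals $(I,I')$, with $i\in I$ and $i'\in I'$. Put

$$\lambda=\min\{\ell_A(\min I),\ell_B(\min I')\},\qquad \lambda'=\min\{\ell_D(\min I),\ell_C(\min I')\}.$$

All quadruples of the pair with $j\ge\lambda$ or $j'\ge\lambda'$ have value $-\infty$. Let $p$ and $p'$ be $\lambda$ and $\lambda'$ rounded down to multiples of $b$. For the current entries we maintain the $(b,b)$ matrices

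$$P[i,i']=\max_{j<p}\{A[i,j]+B[i',j]\},\qquad P'[i,i']=\max_{j'<p'}\{D[i,j']+C[i',j']\}.$$

Let $\pi_x$ be defined like $P$, but for the initial entries and the range $j<x$. We precompute $\pi_x$ for all multiples $x$ of $b$ by $w/b$ DMMs of order $b$. Any other $\pi_x$ then costs one DMM. Since $\pi_x$ is non-decreasing in $x$,

$$P[i,i']=\min\{\pi_{\ell_A(i)}[i,i'],\ \pi_{\ell_B(i')}[i,i'],\ \pi_p[i,i']\}.\tag{2}$$

The matrix $P'$ is handled symmetrically.

To *rebuild* the pair is to compute a table $T[x,x']$ for $p\le x<p+b$ and $p'\le x'<p'+b$. It holds the maximum value over the quadruples of the pair with $j<x$ and $j'<x'$. Put $J=[p,p+b)$ and $J'=[p',p'+b)$, and let entries outside the matrices be $-\infty$. The quadruples are of four kinds.

1. For $j<p$ and $j'<p'$, the best value is $\max_{i,i'}\{P[i,i']+P'[i,i']\}$.
2. For a given $j\in J$ and $j'<p'$, it is $\max_i\{A[i,j]+\max_{i'}\{P'[i,i']+B[i',j]\}\}$.
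3. For $j<p$ and a given $j'\in J'$, it is $\max_i\{D[i,j']+\max_{i'}\{P[i,i']+C[i',j']\}\}$.
4. For given $j\in J$ and $j'\in J'$, it is $\max_i\{A[i,j]+D[i,j']\}+\max_{i'}\{B[i',j]+C[i',j']\}$.

Four DMMs give all these values, and prefix maxima give $T$. Thus a rebuild takes $O(M(b))$ time. We rebuild all pairs at the beginning.

Now consider a cut $(i_0,j_0)$ in $A$, the other matrices being similar. It can affect an interval $I$ in two ways.

* If $i_0\in I$ and $i_0\ne\min I$, then for every $I'$ we replace $P$ by $\min\{P,\pi_{j_0}\}$ in the rows $i\ge i_0$, and rebuild. This happens to at most one $I$, and only for a proper cut.
* If $\ell_A(\min I)$ decreases, then for every $I'$ we update $\lambda$. If $p$ decreases as a result, we replace $P$ by $\min\{P,\pi_p\}$ and rebuild.

These steps preserve (2), because $j_0\ge\lambda\ge p$ after an update of the second kind. Between two rebuilds of a pair, no quadruple of the pair with $j<\lambda$ and $j'<\lambda'$ changes its value. Hence the current maximum for the pair is always $T[\lambda,\lambda']$.

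We keep the $g^2$ maxima at the leaves of a tournament shaped as a quadtree. Changing one row or column of leaves takes $O(g+g/2+\cdots)=O(g)$ time.

As $p$ and $p'$ each decrease at most $w/b$ times, there are $O(g^2w/b+eg)$ rebuilds. Each $\ell(\min I)$ decreases at most $w$ times, so the remaining work is $O(g^2w+eg+hw+u)$. Since $M(b)\ge b^2$, the total is as claimed.

To report a quadruple, take the winning pair, find the best $(i,i')$ by $2w/b$ DMMs, and scan for $j$ and $j'$. ∎

## 4 Analysis of computing time for real arrays

**Algorithm G**

1. Set up Lemma 1 for every window, exchanging rows and columns if $h>w$. Put the maxima of the windows in a heap.
2. Output a best subarray $R$ of the best window.
3. Perform the cut in every window that meets $R$, and update the heap.
4. Repeat from 2 until $k$ subarrays are output or the array is exhausted.

The output is a greedy sequence by Section 2. A window reports at most once, since its center is then removed. There are $O(n^2\log^2n)$ cuts, so finding the affected windows and updating the heap take $O(n^2\log^3n)$ time.

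Take a shape with $h\le w$. By Lemma 1 and the counts in Section 2, its $n^2/(hw)$ windows cost

$$O\big((n^2h/b^3+\min\{kn/w,\,n^2\}\,h/b)\,M(b)\big).\tag{3}$$

Let $\beta=n/\sqrt k$, $F=k^{3/2}M(\beta)$ and $y=\beta\sqrt{h/n}$. We choose $b$ according to $y$.

* If $y<1$, take $b=1$. Then (3) is $O(n^2h)$. As $h<k/n$, we have $n^2h\le n^2\sqrt k\sqrt{h/n}\le F\sqrt{h/n}$.
* If $1\le y\le h$, take $y/2<b\le y$. Then (3) is $O(knM(b)/b)$. As $M(b)/b^2\le M(\beta)/\beta^2$, this is $O(F\sqrt{h/n})$.
* If $y>h$, take $b=h$. As $k<n/h$, (3) is $O(n^2M(h)/h^2)$. As $h\le\beta$, this is $O(kM(\beta)(h/\beta)^\gamma)=O(F(h/n)^\gamma)$.

There are $O(\log(2n/h))$ shapes whose shorter side is $h$. The sum of $(h/n)^\gamma\log(2n/h)$ over the powers of two $h\le n$ is $O(1)$. Finally $F\ge n^{2+\gamma}$, which absorbs the time for the heap. This proves Theorem 1.

We note for Section 8 that with $b=1$ the bound (3) is $O(n^2h)$ for any sequence of disjoint removals.

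## 5 How to evaluate chains of linear maps

By Fact B, applying one matrix to very many vectors costs little more than reading and writing the vectors. We extend this to a product of matrices, each of which is constant along a different direction of a grid. The intermediate vectors may be too long to be written down.

**LEMMA 2** *For every $q\ge1$ and $\epsilon>0$ there is an integer $c$ with the following property. Let $v,\theta,X\ge2$ be powers of 2 with $X\ge v^c$. At each point $x\in[0,X)^q$ let $u(x)$ be an integer vector and $L_1(x),\dots,L_q(x)$ integer matrices, with dimensions independent of $x$. Assume that*

* *$L_a(x)$ does not depend on $x_a$, and is given once for each line in direction $a$;*
* *$u(x)$ has dimension at most $v/\theta^{2^q-2}$;*
* *$L_a(x)\cdots L_1(x)u(x)$ has dimension at most $v\theta$ for $a<q$, and at most $v$ for $a=q$.*

*Then all vectors $L_q(x)\cdots L_1(x)u(x)$ can be computed in $O(v^{1+\epsilon})$ operations per point. The integers used are polynomially bounded in $X$ and the entries.*

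**EXAMPLE 1** *Let $q=2$, and write the matrices as $L_1(x_2)$ and $L_2(x_1)$. The wanted vector is*

$$L_2(x_1)\big[L_1(x_2)u(x_1,x_2)+L_1(x_1)u(x_2,x_1)\big]-L_2(x_1)L_1(x_1)u(x_2,x_1).$$

*The bracket is shared by two points, so the intermediate data are about halved. In the last term the two matrices merge into one that does not depend on $x_2$. The proof exchanges sets of digits in place of whole coordinates, so that a bracket is shared by many points.*

*Proof.* We use induction on $q$. The case $q=1$ is Fact B. Let $q\ge2$ and $e=2^{q-1}-2$, so that $u(x)$ has dimension at most $v/\theta^{2e+2}$. In particular $\theta^{e+2}\le v$. We may assume that $\epsilon\le1$ and that $v$ exceeds any fixed constant.

*The code.* Let $r=2\log_2v$ and $\Delta=\lfloor\eta r\rfloor$, where the constant $\eta>0$ is so small that

$$\sum_{i\le\Delta}\binom ri\le v^{\epsilon/2}.$$

There is a binary linear code $\Gamma$ of length $r$, size $\theta^{e+2}$ and minimum weight at least $\Delta$. Indeed, while the code has fewer than $v$ words, some word among the $v^2$ is at distance at least $\Delta$ from all of them, and we add it as a generator. This takes $v^{O(1)}$ time. We regard code words as subsets of $\{1,\dots,r\}$.

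Let $c_1\ge8$ be a constant that works for $(q-1,\epsilon/2)$. Choose a constant power of two $p$ with $p^\Delta\ge v^{c_1}$, and write the coordinates in base $p$. For $S\in\Gamma$, let $\sigma_S$ exchange the $i$-th lowest digits of $x_1$ and $x_2$ for all $i\in S$. This is an action of the group $\Gamma$ on the grid. Put

$$y(x)=L_1(x)u(x),\qquad y^+(x)=\sum_{S\in\Gamma}y(\sigma_Sx).$$

The wanted vector is

$$L_q(x)\cdots L_2(x)\,y^+(x)\;-\sum_{S\in\Gamma,\ S\neq\emptyset}L_q(x)\cdots L_2(x)\,L_1(\sigma_Sx)\,u(\sigma_Sx).\tag{4}$$

*The second term.* Classify the non-empty $S\in\Gamma$ by the set $Z$ of their $\Delta$ smallest elements. There are at most $v^{\epsilon/2}$ classes. Fix one class. Let $u'(x)$ be the concatenation of the vectors $u(\sigma_Sx)$ over the class. Its dimension is at most $v/\theta^e$. Let $L'(x)$ consist of the matrices $L_2(x)L_1(\sigma_Sx)$ placed side by side. The class contributes $L_q\cdots L_3L'u'$.

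The matrix $L'(x)$ does not depend on the digits $Z$ of $x_2$. This is because $L_2$ ignores $x_2$, while $\sigma_S$ moves those digits into the first coordinate, which $L_1$ ignores.

We partition the grid into $(q-1)$-dimensional grids of side $p^\Delta$. In each of them $x_1$ and the other digits of $x_2$ are fixed, the digits $Z$ form the first coordinate, and $x_3,\dots,x_q$ range over intervals. The induction hypothesis applies to the chain $L',L_3,\dots,L_q$. Forming $L'$ takes $O(v^7)$ operations once for every $p^\Delta$ points. So a class costs $O(v^{1+\epsilon/2})$ per point, and all classes cost $O(v^{1+\epsilon})$ per point.

*The first term.* Partition the grid into aligned cubes of side $p^r$, called tiles. A tile has $\tau=p^{rq}=v^{O(1)}$ points, and $\Gamma$ acts on every tile in the same way. As $\sigma_S$ fixes $\tau p^{-|S|}$ points of a tile, the number of orbits in a tile is

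$$\frac1{|\Gamma|}\sum_{S\in\Gamma}\tau p^{-|S|}\le\frac{\tau}{|\Gamma|}\big(1+|\Gamma|p^{-\Delta}\big)\le\frac{2\tau}{|\Gamma|}.$$

The vector $y^+$ is constant on each orbit. Let $U$ be the concatenation of its values on the orbits of a tile, and put $V=\tau v$. Then $U$ has dimension at most $2V\theta/|\Gamma|\le V/\theta^e$. Choose a constant $\epsilon'>0$ with $V^{\epsilon'}\le v^\epsilon$.

We now regard tiles as points. The vector $U$ is obtained from the concatenated $u(x)$ of the tile by a matrix of order at most $V$. This matrix does not depend on the first coordinate of the tile. By Fact B we obtain all $U$ in $O(V^{1+\epsilon'})$ operations per tile.

From $U$, the first term of (4) on the whole tile is given by a chain of $q-1$ matrices. The first copies $y^+$ to the points of the tile and applies $L_2$. The others are block diagonal versions of $L_3,\dots,L_q$. They do not depend on tile coordinates $2,\dots,q$ respectively. The intermediate dimensions are at most $V\theta$, and the final one is at most $V$. For each value of the first tile coordinate we use the induction hypothesis with $V$, $\theta$ and $\epsilon'$. The cost is again $O(V^{1+\epsilon'})$ per tile, that is, $O(v^{1+\epsilon})$ per point.

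Both steps require $X/p^r$ to be at least a constant power of $V$. A large enough power also pays for forming the matrices, which takes $V^{O(1)}$ operations per line of tiles. Since $V=v^{O(1)}$, a sufficiently large $c$ meets these requirements. ∎

## 6 How to search along two staircases

In this section $A,B,C,D$ are $(n,n)$ integer matrices with entries of absolute value at most $U=n^{O(1)}$. Let $d\ge\log_2(4U)$ be a power of 2, let $N=n/d$, and let $G=d^\kappa$ for an integer constant $\kappa\ge1$. Let $f,g:[0,N)^2\to[0,N]$ be integer functions that are non-increasing in both arguments. The *band* of a triple $(t,I,J')\in[0,N)^3$ is the set of quadruples with

$$\lfloor i/d\rfloor=I,\qquad \lfloor j'/d\rfloor=J',\qquad 0\le j-d\,f(t,I)<G,\qquad 0\le i'-d\,g(t,J')<G.\tag{5}$$

**LEMMA 3** *There is a constant $c$, depending only on $\kappa$, such that if $n\ge d^c$ we can decide in $O(n^3/d^2)$ time whether some band contains a quadruple of value 0.*

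*Proof.* As in [2], we count solutions modulo primes. A band has at most $K=d^2G^2$ quadruples. Let $\Pi$ be the set of the first $Kd+1$ primes, and let $Q=d^{O(1)}$ be their sum. Let $z[t,I,J']$ count the pairs consisting of a quadruple in the band and a prime in $\Pi$ dividing its value. A non-zero value has at most $d$ prime divisors. So the band contains a zero if and only if $z[t,I,J']\ge|\Pi|$.

Let $\theta$ be the least power of 2 that is at least $4K^2G^2Q$. Put $m=\theta^7$ and $v=m^3$. Divide the triples into cubes of side $m$. A cube projects onto a $(t,I)$-square, a $(t,J')$-square and an $(I,J')$-square.

Call a $(t,I)$-square *steep* if $f$ varies by more than $Km$ on it. By monotonicity, the variations along one diagonal of squares add up to at most $N$. There are fewer than $2N/m$ diagonals, so at most a fraction $2/K$ of the squares are steep. The same holds for $g$ and the $(t,J')$-squares. We search all cubes with a steep projection exhaustively, in $O(N^3)$ total time.

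In any other cube, $j$ lies in an interval of length $2KGm$ determined by the $(t,I)$-square. Likewise $i'$ lies in an interval of that length determined by the $(t,J')$-square. We number vector components relative to the starts of these intervals and of the cube. For $p\in\Pi$ and residues $\rho$ modulo $p$, define

$$u[i',j,p,\rho]=1\text{ if }B[i',j]\equiv\rho\pmod p,\text{ and }0\text{ otherwise},$$

$$u_1[t,j',j,p,\rho]=\sum_{i'}u[i',j,p,\rho-C[i',j']],$$

$$u_2[t,j',i,p,\rho]=\sum_{j}u_1[t,j',j,p,\rho-A[i,j]].$$

The sums are over the $i'$ and $j$ allowed by (5), and indices outside the matrices contribute 0. Then

$$z[t,I,J']=\sum_{\lfloor i/d\rfloor=I}\ \sum_{\lfloor j'/d\rfloor=J'}\ \sum_{p\in\Pi}u_2[t,j',i,p,-D[i,j']].$$

The linear map $u\mapsto u_1$ depends only on the $(t,J')$-square. The map $u_1\mapsto u_2$ depends only on the $(t,I)$-square. The map $u_2\mapsto z$ depends only on the $(I,J')$-square. The dimension of $u$ is at most $\theta m^2=v/\theta^6$, those of $u_1$ and $u_2$ are at most $v\theta$, and that of $z$ is $v$.

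We use zero matrices for steep squares and zero vectors for their cubes, and apply Lemma 2 with $q=3$ to the grid of cubes. As $v=d^{O(1)}$, there is a constant $\epsilon>0$ with $v^\epsilon\le d$. The side $N/m$ of the grid exceeds any required power of $v$ when $c$ is large. The time, including the formation of the vectors and matrices, is $O((N/m)^3v^{1+\epsilon})=O(N^3d)$. ∎

The arbitrary shape of the staircases does no harm in this proof, because $B$ enters only through $u$, and Lemma 2 assumes nothing about how $u$ varies over the grid.

## 7 How to test a centered problem off-line

We first recall how to turn inequalities into equations, following [14]. For integers $y_1,\dots,y_4$ of absolute value at most $U$, let $Y_l=\sum_a\lfloor y_a/2^l\rfloor$. Then $2Y_{l+1}\le Y_l\le2Y_{l+1}+4$, and $Y_l\le0$ once $2^l>U$. Hence

$$y_1+y_2+y_3+y_4>0\iff Y_l\in\{1,2,3,4\}\text{ for some }0\le l\le\log_2U.\tag{6}$$

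A constant number of equations can be packed into one by using them as digits in a large base. Thus a conjunction of a constant number of such inequalities is a disjunction of $\log^{O(1)}U$ equations. Each equation has one term for each $a$, of absolute value $U^{O(1)}$. The same holds for three terms.

Now suppose each position of $A,B,C,D$ has a *price* in addition to its entry. A quadruple is *profitable* if its value exceeds the price of each of its four positions.

**LEMMA 4** *There is a constant $0<\delta<1$ with the following property. Let $A,B,C,D$ be $(n,n)$ matrices whose entries and prices are integers of absolute value $n^{O(1)}$. If the prices in each matrix are non-decreasing in both indices, we can decide in $O(n^{3-\delta})$ time whether there is a profitable quadruple.*

*Proof.* Let $\kappa=3/\alpha$, let $c\ge\kappa$ be given by Lemma 3, and let $d$ be the largest power of 2 with $d^c\le n$. Put $N=n/d$ and $G=d^\kappa$. We may assume $n$ is large.

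Sort all $4n^2$ positions by decreasing price, breaking ties by decreasing sum of indices. Divide the list into *epochs* $0,\dots,N-1$ of $4nd$ positions each. In each matrix the epoch is non-increasing in both indices. Let $\tau_t$ be the lowest price in epoch $t$.

Divide each matrix into $(d,d)$ blocks. At time $t$, a block is *safe* if all its positions have epoch greater than $t$. It is *active* if it is not safe but has a position of epoch at least $t$. In any row or column of blocks, the safe blocks come first and the active blocks follow consecutively. We classify all blocks at all times in $O(n^2+N^3)$ time.

On a diagonal of blocks, all active blocks other than the first and the last lie entirely in epoch $t$, by monotonicity. There are fewer than $2N$ diagonals, and at most $4N$ blocks fit in one epoch. So each matrix has at most $8N$ active blocks at any time.

Suppose there is a profitable quadruple, and let $t$ be the smallest epoch of its four positions. Its value exceeds $\tau_t$. Each of its four blocks is safe or active at time $t$, and at least one is active. In the cyclic order $A,B,C,D$, either two adjacent blocks are safe or two opposite blocks are active.

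We give searches for three cases, and run them under all eight reflections and rotations of the problem. A search will succeed only if a profitable quadruple exists.

*Case 1: the blocks of $B$ and $C$ are safe.* By $N^3$ DMMs of order $d$ we precompute

$$S_x[j,j']=\max_{i'<dx}\{B[i',j]+C[i',j']\}\qquad(1\le x\le N).$$

For each $t$, consider the $O(N^2)$ block triples $(I,J,J')$ for which block $(I,J)$ of $A$ or block $(I,J')$ of $D$ is active. Let $x$ be the number of $I'$ for which block $(I',J)$ of $B$ and block $(I',J')$ of $C$ are both safe. If $x>0$, we test whether for some $i,j,j'$ in these blocks

$$A[i,j]+D[i,j']+S_x[j,j']$$

exceeds $\tau_t$ and the prices of $A[i,j]$ and $D[i,j']$.

A profitable quadruple of this case makes a test succeed. Conversely, a success gives a profitable quadruple, since positions in safe blocks have price at most $\tau_t$. By (6), a test consists of $\tilde O(1)$ instances of Exact Triangle of order $d$, on integers of absolute value $d^{O(1)}$. By Fact A the total time is $\tilde O(N^3d^{3-\alpha})=\tilde O(n^3/d^\alpha)$.

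In the remaining cases the blocks of $A$ and $C$ are active. By (6) we construct $\tilde O(1)$ systems of four matrices, such that a quadruple is profitable if and only if it has value 0 in one of them. We search each system for a zero. We call its matrices $A,B,C,D$ again, and keep the classification of blocks made above. A row or column of blocks is *crowded* at time $t$ if it has more than $G/d$ active blocks.

*Case 2: neither the block row of $i$ in $A$ nor the block column of $j'$ in $C$ is crowded.* Let $f(t,I)$ be the number of safe blocks in block row $I$ of $A$. Let $g(t,J')$ be the number of safe blocks in block column $J'$ of $C$. These functions are non-increasing in both arguments, and the quadruple satisfies (5). Lemma 3 detects it in $O(n^3/d^2)$ time.

*Case 3: one of the two is crowded.* By symmetry, let it be the block row of $i$ in $A$. Divide all index ranges into *strips* of length $G$. A crowded row with $y$ active blocks has them in at most $yd/G+2\le3yd/G$ strips. So at each time there are $O(Nd/G)$ pairs consisting of a crowded block row $I$ and a strip meeting its active blocks.

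For each such pair, each $i$ in block row $I$, and each position $(i',j')$ in an active block of $C$, we make the query

$$\text{is there a } j \text{ in the strip with } A[i,j]+B[i',j]=-C[i',j']-D[i,j']\,?$$

There are $O(N\cdot(Nd/G)\cdot d\cdot Nd^2)=O(n^3d/G)$ queries, and we need to know whether any has the answer yes. We sort them by the key $(i,i',\text{strip})$.

For each triple of strips for $i,i',j$ and each $l\le d^2$, one instance of Exact Triangle of order $G$ handles the $l$-th queries of all keys in that triple. A missing query is represented by a huge entry. This takes $O(d^2(n/G)^3G^{3-\alpha})=O(n^3/d)$ time.

Only $O(n^3/(dG))$ keys have more than $d^2$ queries. For each of them we sort the $G$ sums $A[i,j]+B[i',j]$ and answer the queries by binary search. This takes $\tilde O(n^3/d)$ time.

Altogether the time is $\tilde O(n^3/d^\alpha)$, and $d=\Theta(n^{1/c})$. ∎

## 8 Algorithm for the whole sequence

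Lemma 4 needs the removals in advance, while the removals depend on the answers. We resolve this by running ahead with the thin windows alone and checking the result afterwards. Corrections are rare, because there are few other windows and each can supply only one subarray.

Let $R_1,\dots,R_m$ be disjoint subarrays with non-increasing sums. A subarray $R$ is *overlooked* if its sum exceeds that of $R_m$ and that of every $R_t$ meeting $R$.

**LEMMA 5** *If no subarray is overlooked, then $R_1,\dots,R_m$ is greedy. Otherwise let $R$ be an overlooked subarray of maximum sum, and let $R_t$ be the first member with a smaller sum. Then $R_1,\dots,R_{t-1},R$ is greedy.*

*Proof.* Any subarray that avoids $R_1,\dots,R_{l-1}$ and has a larger sum than $R_l$ is overlooked. This gives the first claim. For $l<t$, such a subarray would have a larger sum than $R$, so $R_1,\dots,R_{t-1}$ is greedy. The subarray $R$ avoids these members, since their sums are at least its own. A better subarray avoiding them would also be better than $R_t$, and so would be overlooked, contrary to the choice of $R$. ∎

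Let $H$ be a power of 2 with $H=\Theta(n^{\delta/5})$. A window is *large* if both its sides exceed $n/H$, and *thin* otherwise. There are fewer than $H^2$ large windows.

We find the best overlooked subarray belonging to a given large window as follows. Label each cell with the sum of the member covering it, or with the sum of $R_m$ if it is uncovered. The price of a position of $A,B,C,D$ is the largest label in the rectangle between the center and the corresponding corner. Extend the matrices to order $n$, giving corners outside the window the entry 0 and a huge price. The prices are monotone and take $O(n^2)$ time to compute.

A subarray belonging to the window is the union of its four rectangles. So the profitable quadruples are exactly the overlooked subarrays belonging to the window. We find their maximum sum by binary search, raising all lower prices to a threshold. We then find the four indices by binary search, making the excluded entries very negative. This takes $O(\log n)$ calls to Lemma 4. A *check* of all large windows thus takes $\tilde O(H^2n^{3-\delta})$ time.

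Let G′ be Algorithm G restricted to the thin windows, with $b=1$, run until the array is exhausted. We allow an output of G′ to be replaced by any subarray disjoint from the earlier outputs. By the last remark of Section 4, a run with fewer than $H^2$ replacements takes $O(n^3\log n/H)$ steps. The discarded reports cost only $O(n)$ each.

**Algorithm W**

1. Continue G′ for $\lceil n^3/H^3\rceil$ machine steps, or until it ends, recording every change to its state. Suspend it, possibly in the middle of an update.
2. If there are outputs so far, check them against all large windows.
3. If a subarray is overlooked, take $R$ and $t$ as in Lemma 5. Undo the computation back to the moment just before $R_t$ was output, and output $R$ in its place.
4. Stop if G′ has ended and nothing was overlooked. Otherwise go to 1.

We show that the outputs form a greedy sequence at the end of every round. Suppose they do at the start of a round. Each new output is best among the available subarrays of the thin windows, so the sums remain non-increasing.

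No subarray belonging to a thin window is overlooked, since it would have been preferred to the first output with a smaller sum. Hence step 2 finds an overlooked subarray of maximum sum if there is one, and Lemma 5 applies. The replaced output $R_t$ was made in the current round, because the earlier outputs were greedy. So the record of this round suffices for step 3.

Each replacement removes the center of a large window. There are therefore fewer than $H^2$ replacements, and the steps undone number $O(n^3/H)$. The steps never undone form one run of G′, and number $O(n^3\log n/H)$. It follows that there are $O(H^2\log n)$ rounds. The total time is

$$\tilde O(n^3/H+H^4n^{3-\delta})=\tilde O(n^{3-\delta/5}).$$

This proves Theorem 2.

## 9 Concluding remarks

The time for the whole sequence of disjoint maximum subarrays is reduced from $O(n^4\log n)$ to $O(n^3)$ for real entries, and to $O(n^{3-\epsilon})$ for polynomially bounded integers. The cubic algorithm is Algorithm G with $b=1$, and is elementary. The constant $\epsilon$ is extremely small, owing to the nested uses of Fact B, and we have not tried to optimize it.

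Two questions remain open. The first is whether Theorem 2 holds for real entries, since Sections 6 to 8 use residues and binary digits. The second is whether the whole sequence can be found within the time of a single DMM.
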